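# Sparse random matrices and equations of Pastur type

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting resolvent of a Wigner-rescaled random Laplacian solves Pastur's equation. We prove that for the Laplacian of the random graph, at every positive mean degree, it solves no non-trivial equation in a much larger class. The class allows derivatives of any order, analytic non-linearities and nested copies of the resolvent of the degree distribution. For Laplacians with i.i.d. entries whose cumulants, multiplied by $N$, tend to limits $c_j$ with $|c_j|^{1/j}=o(j)$, an analytic differential equation exists if and only if $c_4=0$. A solvable sparse ensemble of small mean degree shows that $o(j)$ cannot be replaced by $O(j)$.

## 1 Introduction

What is known about the large-$N$ resolvent $g(z)$ of a real symmetric random matrix depends on how its entries are scaled.

1) With Wigner rescaling there is a closed equation
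$$g(z)=G_d\big(z-c_2\,g(z)\big),\tag{1.1}$$
where $G_d$ is the limiting resolvent of the diagonal part. For an independent diagonal this is Pastur's law [2]. Cicuta and Orland [1] derived it by replicas for Laplacian matrices with a general centered distribution of the entries, extending the Gaussian result of [3]. A rigorous proof is in [4].

2) For random graphs of large mean degree $p$ the same law gives the leading order [5], and corrections can be computed [6]. For the adjacency matrix, every term of the expansion in $1/p$ is an algebraic function [7].

3) When all cumulants of the entries are of order $1/N$, one has instead a non-linear integral equation or a recursion for a probability distribution [8, 9, 10]. The closed formulas in use, of effective medium or single defect type, are approximations [11, 12].

The contrast between the first and third cases is stressed in [1]. It leaves open whether some more elaborate version of (1.1) is exact for sparse matrices. We prove three results on this question.

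- **No equation of Pastur type holds for the random graph** (Theorem 1). The class of equations is defined in Sect. 2. It contains all algebraic differential equations, and it also admits the exact Poisson resolvent $G_d$, evaluated at arguments that depend on $g$. The theorem covers sparse Laplacians whose weights are non-negative, have an exponential moment, and take some positive value with positive probability. There is a parallel statement for the squared adjacency matrix.
- **Analytic differential equations characterize the Wigner case** (Theorem 2). Suppose that $N$ times the $j$-th cumulant tends to $c_j$, with $|c_j|^{1/j}=o(j)$. Then the Laplacian resolvent solves such an equation exactly when $c_4=0$. The same holds for matrices with an independent bounded diagonal, if $c_{2j}^{1/j}=o(j)$.
- **The growth condition for Laplacians is sharp** (Theorem 3). For small $p$ we construct continuous weights with an exponential tail whose limiting spectral density is elementary.

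The spectrum of the sparse adjacency matrix is known to have dense atoms [13, 14]. This excludes algebraic equations and linear differential equations with rational coefficients. By itself it does not exclude non-linear ones: modular forms solve algebraic differential equations and have the real axis as a natural boundary. We know of no earlier result that excludes non-linear differential equations for these ensembles.

The Poisson resolvent itself solves no algebraic differential equation, by the work of Klazar [15] and of Bostan, Di Vizio and Raschel [16] on Bell numbers and Touchard polynomials. Their proofs use a difference equation that is not available for $g$. Theorem 1 shows that $g$ remains out of reach even when that transcendental function is granted. Borel summation, one of our tools, was recently used to prove differential transcendence in a counting problem [17].

Sect. 2 defines the ensembles and the equations. Sect. 3 proves two obstructions for general probability measures; a reader interested mainly in random matrices needs only their statements. Sect. 4 contains the three theorems.

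## 2 Ensembles and equations

**Notation.** For each $N$, let $H_{ij}=H_{ji}$, $i<j$, be real i.i.d. variables whose law may depend on $N$. We assume that the finite limits
$$c_j=\lim_{N\to\infty}N\langle H_{12}^{\,j}\rangle ,\qquad j\ge1,\tag{2.1}$$
exist. Moments and cumulants then differ by $O(N^{-2})$, so either may be used in (2.1).

The *symmetric matrix* $H$ has i.i.d. diagonal entries, independent of the others, with a fixed bounded law. They may be zero. The *Laplacian* $L$ has the same off-diagonal entries and $L_{ii}=-\sum_{j\ne i}H_{ij}$.

For either matrix, $\mu$ is the limit of the averaged eigenvalue distribution and $m_k$ are its moments. We write
$$g(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad t=\frac1z,\qquad \theta=t\frac{d}{dt}=-z\frac d{dz},\qquad Jg=(g,\theta g,\dots,\theta^rg).$$
The formal expansion of $g$ is $\hat g=\sum_{k\ge0}m_kt^{k+1}$, with truncations $P_n=\sum_{k<n}m_kt^{k+1}$.

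For any probability measure with finite moments, $g-P_n=z^{-n}\int\lambda^n(z-\lambda)^{-1}d\mu$. Hence, for $|z|\ge1$,
$$|\theta^j(g-P_n)(z)|\le C_{n,j}\,|z|^{j-n}D^{-j-1},\qquad D=\min\{1,\operatorname{dist}(z,\operatorname{supp}\mu)\}.\tag{2.2}$$
Since $n$ is arbitrary, $\theta^jg$ has the asymptotic expansion $\theta^j\hat g$ uniformly in each region $D\ge|z|^{-A}$.

**Special cases.**

1. *Wigner rescaling.* The entries are fixed centered variables with finite moments, divided by $\sqrt N$. Only $c_2$ is non-zero.
2. *The sparse ensemble.* Here $H_{ij}=-w_{ij}$ with probability $p/N$, and $H_{ij}=0$ otherwise. The weights have a fixed law, and $c_j=p\langle(-w)^j\rangle$.
3. *The random graph.* This is the sparse ensemble with $w=1$. The diagonal entries of $L$ are asymptotically Poisson with mean $p$.

**Equations of Pastur type.** A *lattice resolvent* is a function
$$F(\omega)=\sum_{k\ge0}\frac{\pi_k}{\omega-k},$$
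where $\pi$ is a probability distribution on $\mathbb N=\{0,1,\dots\}$ with exponentially decaying tail.

Consider functions of independent variables $z$ and $y=(y_0,\dots,y_r)$, with $z$ large and negative and $y$ small and complex. Limits refer to $z\to-\infty$, $y\to0$. An *expression* is a function obtained from $t,y_0,\dots,y_r$ by finitely many applications of two rules.

- **(a)** Form $\Psi(X_1,\dots,X_m)$, where $\Psi$ is a convergent complex power series and the $X_i$ are expressions with limit $0$.
- **(b)** Form $(\theta^jF)(zX)$, where $F$ is any lattice resolvent, $j\ge0$, and $X$ is an expression with a positive limit.

An *equation of Pastur type* is an equation
$$X\big(z,Jg(z)\big)=0\quad\text{for large negative }z,\tag{2.3}$$
where $X$ is an expression. It is *non-trivial* if $X(z,y)$ is not identically zero. We use this notion only for measures on $[0,\infty)$.

For a Poisson diagonal, (1.1) corresponds to $X=y_0-G_d(z(1-c_2ty_0))$. Sums of the single defect form $\sum_k\pi_k/(z-kh)=h^{-1}F(z/h)$ are expressions whenever $h$ is an expression with a positive limit. These constructions may be nested to any finite depth.

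An *analytic equation* uses rule (a) only. It reads $\Psi(t,Jg)=0$ with $\Psi\neq0$ convergent. For such an equation we take $z\to i\infty$, so that $\mu$ may live on the whole line.

Every non-zero polynomial relation among $z,g,g',\dots,g^{(r)}$ gives an analytic equation after multiplication by a power of $t$. Such relations hold for elementary, Bessel, error, hypergeometric and elliptic functions of $z$. Their existence is preserved by algebraic operations, integration, composition and inversion.

Each expression $X$ has a formal series $\hat X\in\mathbb C[[t,y]]$, obtained by replacing each $\theta^jF$ by its expansion at infinity. Expressions are closed under sums, products, reciprocals when the limit is non-zero, and setting $y_i=0$. They are also closed under $\partial_{y_i}$, because
$$\partial_{y_i}\big[(\theta^jF)(zX)\big]=-(\theta^{j+1}F)(zX)\,\frac{\partial_{y_i}X}{X}.$$
All these operations commute with $X\mapsto\hat X$.

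**Moments.** For a non-negative sequence $\gamma$, let $B_k(\gamma)=\sum_{\Pi}\prod_{A\in\Pi}\gamma_{|A|}$, summed over the partitions $\Pi$ of $\{1,\dots,k\}$. Its exponential generating function is $\exp\sum_j\gamma_ju^j/j!$. Therefore
$$\gamma_j^{1/j}=O(j)\ \Rightarrow\ B_k^{1/k}=O(k),\qquad \gamma_j^{1/j}=o(j)\ \Rightarrow\ B_k^{1/k}=o(k).\tag{2.4}$$
Keeping only blocks of size $b$ gives $B_{bl}\ge(bl)!\,\gamma_b^l/(b!^l\,l!)$. So if $\gamma_b>0$, there is $C_b>0$ such that
$$B_k^{1/k}\ge C_b\,k^{1-1/b}\quad\text{for all multiples }k\text{ of }b.\tag{2.5}$$

The next lemma uses the standard tree expansion of [13, 9, 18].

**Lemma 1.** *The averaged moments of $L$ and $H$ converge. Their limits $m_k$ depend only on the $c_j$ and, for $H$, on the diagonal law. For $L$,*
$$4^{-k}B_{2k}(0,2c_2,0,2c_4,\dots)\le m_{2k}\le4^{2k}B_{2k}(|c_1|,|c_2|,\dots).\tag{2.6}$$
*For $H$ with zero diagonal,*
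$$B_k(c_2,c_4,\dots)\le m_{2k}\le4^kB_k(c_2,c_4,\dots).\tag{2.7}$$
*A diagonal bounded by $\Delta$ changes $m_{2k}^{1/2k}$ by at most $\Delta$.*

*Proof.* For an edge $e=\{i,j\}$, let $v_e$ be the difference of the $i$-th and $j$-th basis vectors. Then $L=-\sum_eH_ev_ev_e^T$, and
$$\operatorname{tr}L^k=(-1)^k\sum_{e_1,\dots,e_k}\prod_{i=1}^kH_{e_i}\,(v_{e_i}\cdot v_{e_{i+1}}),\qquad e_{k+1}=e_1.$$
In a non-zero term, consecutive edges meet, so the edges form a connected graph. A pattern with $v$ vertices and $l$ distinct edges contributes to $N^{-1}\langle\operatorname{tr}L^k\rangle$ a convergent factor times $N^{v-1-l}$. Since $v\le l+1$, the limit exists and only trees survive. The same argument applies to the expansion of $\operatorname{tr}H^k$ in closed walks.

For the upper bound in (2.6), fix the partition recording which $e_i$ coincide. There are at most $N^2/2$ choices for the first edge and $2N$ for each new edge. Each scalar product has modulus at most $2$. This gives $|m_k|\le4^kB_k(|c_1|,|c_2|,\dots)$.

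A closed walk of length $2k$ on a tree makes $k$ steps away from its starting point. Up to relabelling, it is determined by the times of these steps, for which there are at most $4^k$ choices, and by their partition according to the edge used. This gives the upper bound in (2.7).

For the lower bounds, Jensen's inequality gives
$$(H^{2k})_{11}\ge\Big(\sum_jH_{1j}^2\Big)^k,\qquad (L^{2k})_{11}\ge (L_{11})^{2k}.$$
If $L'_{11}$ is an independent copy of $L_{11}$, then $\langle (L_{11})^{2k}\rangle\ge4^{-k}\langle(L_{11}-L'_{11})^{2k}\rangle$. Finally, the $k$-th moment of a sum of $N-1$ i.i.d. variables $Z$ with $N\langle Z^j\rangle\to\gamma_j$ tends to $B_k(\gamma)$.

The last assertion is the triangle inequality for the norm $\langle N^{-1}\operatorname{tr}M^{2k}\rangle^{1/2k}$. ∎

In every ensemble below, Lemma 1 and (2.4) give $m_{2k}^{1/2k}=O(k)$. By Carleman's criterion, $\mu$ exists and is determined by its moments.

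**Atoms.** We say that a measure has *asymptotically dense atoms* if, for each $\varepsilon>0$, every interval of length $\varepsilon$ far enough to the right contains an atom.

**Lemma 2.** *In a sparse ensemble with $p>0$, suppose that $w=w_0$ with positive probability. If $w_0>0$, the limiting law of $L$ has asymptotically dense atoms. If $w_0\ne0$ and $H$ has zero diagonal, so does the limiting law of $H^2$.*

*Proof.* Any fixed tree with all weights equal to $w_0$ occurs as a connected component a mean number of times asymptotically proportional to $N$. Its eigenvalues are therefore atoms of the limit. By scaling, take $w_0=1$.

Let $\kappa$ be a Laplacian eigenvalue of a path, and attach $d$ leaves to every vertex. Extend the eigenvector to each leaf by $1/(1-\lambda)$ times its value at the neighbouring vertex. The result is an eigenvector with eigenvalue $\lambda$ when $\lambda=d+\kappa+d/(\lambda-1)$. The larger root is $d+1+\kappa+O(1/d)$.

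Next let $\tau\ne0$ be an adjacency eigenvalue of a path, and attach $d$ leaves to every second vertex. The block of the squared adjacency matrix on these vertices increases by $d$ times the identity. So $d+\tau^2$ is one of its eigenvalues.

For a long path, both the numbers $\kappa$ and the numbers $\tau^2$ fill $[0,4]$ as finely as we wish. Letting $d$ run through the large integers proves both claims. ∎

## 3 Closed equations near infinity

**Reduction to a simple root.** The following elementary step is used for both obstructions.

**Lemma 3.** *Consider either the class of convergent series in $t$ and finitely many $y_j$, or the class of formal series of expressions. Suppose that a non-zero member vanishes at $y=J\hat g$. Then, for some $r$, there is a member $\hat X(t,y_0,\dots,y_r)$ with*
$$\hat X(t,J\hat g)=0,\qquad\partial_{y_r}\hat X(t,J\hat g)\ne0.\tag{3.1}$$

*Proof.* Choose a non-zero relation with $r$ minimal. Its coefficients in powers of $y_r$ belong to the same class. By minimality, the non-zero coefficients stay non-zero when we substitute $y_j=\theta^j\hat g$ for $j<r$. We obtain a non-zero element of $\mathbb C[[t,y_r]]$. It has $\theta^r\hat g$ as a root of some finite multiplicity $k\geq1$. Differentiate the original relation $k-1$ times in $y_r$. ∎

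**The obstruction from atoms.** Far out on the real axis, an equation satisfying (3.1) is a regular differential equation, except near the poles of its lattice resolvents. Its solution must then continue across the axis, which an atom forbids.

**Proposition 1.** *Let $\mu$ be a probability measure on $[0,\infty)$ with a finite exponential moment and asymptotically dense atoms. Then its resolvent solves no non-trivial equation of Pastur type.*

We use standard facts on Borel summation [19, §§9, 13, 17]. Call a series $u+\sum_ku_kz^{-k-1}$ *summable* if its Borel transform $\sum_ku_k\zeta^k/k!$ converges near $0$ and continues, with at most exponential growth, to a sector around the negative axis. Its *sum* is $u$ plus the Laplace integral along that axis. The sum has the original series as its asymptotic expansion when $z\to-\infty$.

Summable series form a differential algebra containing the convergent series. This algebra is closed under the composition $\hat u(z+\hat\chi(z))$. Its members without constant term may be multiplied by $z$ or substituted into convergent power series. Summation commutes with all these operations. Substitution in several variables works as in one, since a convolution of $l$ Borel transforms bounded by $Ce^{C|\zeta|}$ is bounded by $C^l|\zeta|^{l-1}e^{C|\zeta|}/(l-1)!$.

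*Proof of Proposition 1.*

*Step 1: functions and formal series.* The Borel transform of $\hat g$ is $\int e^{\zeta\lambda}d\mu$. It is holomorphic near $0$ and bounded for $\operatorname{Re}\zeta\le0$. So $\hat g$ is summable, and its sum is $g$ by Fubini's theorem. The same holds for lattice resolvents and their positive rescalings.

By induction over rules (a) and (b), $X(z,Jg)$ is the sum of $\hat X(t,J\hat g)$ for every expression $X$. Thus one vanishes if and only if the other does. Likewise, each $y$-derivative of $X$ at $y=0$ is the sum of the corresponding derivative of $\hat X$. Hence $X\not\equiv0$ implies $\hat X\ne0$.

Suppose that $g$ solves a non-trivial equation. By Lemma 3 we may assume that (2.3) and (3.1) both hold. Write
$$\partial_{y_r}\hat X(t,J\hat g)=\kappa t^K+O(t^{K+1}),\qquad\kappa\ne0.\tag{3.2}$$

*Step 2: avoiding the poles.* We claim that each expression comes with finitely many pairs $\alpha_i\in\mathbb C$, $\beta_i>0$ having the following property. For all $\delta,C>0$ and sufficiently large $R$, its defining formula is holomorphic on
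$$W=\big\{(z,y):\ |z|>R,\ \ \operatorname{dist}(\beta_iz+\alpha_i,\mathbb N)>\delta\ \ \forall i,\ \ |y_j-1/z|<C|z|^{-2}\ \ \forall j\big\}.$$
Moreover, for every $n$, it differs on $W$ by $O(|z|^{-n})$ from the part of its formal series of total degree less than $n$.

The property holds for $t$ and the $y_j$, and rule (a) preserves it. In rule (b), the inner expression equals $\beta+\alpha/z+O(|z|^{-2})$ on $W$, where $\beta$ is its limit and $\alpha$ is the sum of its linear coefficients. Add $(\alpha,\beta)$ to the list. The argument of $\theta^jF$ then stays at distance at least $\delta/2$ from $\mathbb N$, and (2.2) applied to $F$ proves the claim.

Take the pairs belonging to $X$ and to $\partial_{y_r}X$, and put $C=2^rm_1+2$. For each $i$, the real $x$ with $\beta_ix+\operatorname{Re}\alpha_i$ within $3\delta$ of an integer form a set of density at most $6\delta$. Fix $\delta$ so small that these sets together have upper density less than $1$.

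Since the atoms are asymptotically dense, there are arbitrarily large atoms $x$ with
$$\operatorname{dist}(\beta_ix+\operatorname{Re}\alpha_i,\mathbb Z)>2\delta\quad\text{for all }i.$$
The conditions on $z$ in $W$ then hold in a strip $|\operatorname{Re}z-x|<\delta'$, with $\delta'>0$ independent of $x$. We let $x\to\infty$ through these atoms, and put
$$\rho=x^{-2K-8},\qquad z_1=x+i\rho/4.$$

Join $z_1$ vertically to $x+ix$, and continue along the circle $|z|=\sqrt2\,x$ through the upper half-plane to the negative axis. By (2.2), $(z,Jg(z))\in W$ along this path. By analytic continuation, $X(z,Jg(z))=0$ near $z_1$.

*Step 3: solving for the highest derivative.* Fix $n>r+(r+2)(2K+8)$. For $|z-x|<\delta'$, Step 2 and (3.1)–(3.2) give
$$X(z,JP_n)=O(x^{-n}),\qquad S(z):=\partial_{y_r}X(z,JP_n)=\kappa z^{-K}(1+o(1)).$$
The function $X(z,JP_n+\eta)$ is holomorphic and uniformly bounded for $|\eta|:=\max_j|\eta_j|\le x^{-2}$. For $|\eta|\le x^{-3}$, Cauchy's estimates yield
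$$X(z,JP_n+\eta)=S(z)\eta_r+O\Big(x^{-n}+x^2\max_{j<r}|\eta_j|+x^4|\eta|^2\Big).$$

Take $|\eta_j|<\rho$ for $j<r$. On the circle $|\eta_r|=x^{-K-5}$, the first term has modulus at least $\frac12|\kappa|x^{-2K-5}$, while the remainder is $O(x^{-2K-6})$. By Rouché's theorem there is exactly one root inside the circle,
$$\eta_r=\Theta(z,\eta_0,\dots,\eta_{r-1}).$$
The root is simple, so $\Theta$ is holomorphic. Also $|\Theta|<1$.

*Step 4: crossing the axis.* Let $h=g-P_n$. By (2.2) and the choice of $n$, we have $|\theta^jh(z_1)|<\rho/2$ for all $j\le r$. Therefore, near $z_1$,
$$\theta^rh=\Theta(z,h,\dots,\theta^{r-1}h).$$
If $r=0$, this already continues $h$ holomorphically to a neighbourhood of $x$.

If $r\ge1$, write the equation as a first-order system in $d/dz$ for $\eta_j=\theta^jh$, $j<r$. Its right side is holomorphic and bounded by $1$ on
$$|z-z_1|<\rho/2,\qquad|\eta_j-\theta^jh(z_1)|<\rho/2.$$
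Cauchy's existence and uniqueness theorem continues $h$ to the disc $|z-z_1|<\rho/2$, which contains $x$.

In both cases $g(x+i\varepsilon)$ stays bounded as $\varepsilon\downarrow0$. This contradicts $|g(x+i\varepsilon)|\ge\mu(\{x\})/\varepsilon$. ∎

**The obstruction from moments.** For continuous weights we use the growth of the moments instead. Turning a differential equation into a recursion for coefficients is the classical method of Maillet and Mahler [20]. Our estimate of the non-linear terms follows an idea of Bender [21].

**Proposition 2.** *Let $\mu$ be a probability measure on $\mathbb R$ with finite absolute moments $a_n=\int|\lambda|^nd\mu$. Suppose that, for some $s>0$,*
$$a_n^{1/n}\ge n^{s-o(1)},\qquad a_n^{1/n}=o(n^s).\tag{3.3}$$
*Then its resolvent solves no analytic equation.*

*Proof.* The sequence $a_n$ is log-convex with $a_0=1$. Thus $q_n=a_n/a_{n-1}$ is non-decreasing, $q_n\ge a_n^{1/n}\ge n^{s-o(1)}$, and $a_ia_{n-i}\le a_n$. For every fixed $R$ it follows that
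$$\sum_{i=0}^nR^ia_{n-i}\le a_n\sum_{i\geq0}R^i/a_i=O(a_n).\tag{3.4}$$

For fixed $r$ and $K$, the sequence $b_n=(n+1)^ra_{n+K}$ satisfies
$$\sum_{k=0}^nb_kb_{n-k}=O(b_n).\tag{3.5}$$
By symmetry it suffices to sum over $k\le n/2$. Each fixed $k$ contributes $O(b_n)$. For $k_0\le k\le n/2$, log-convexity gives
$$a_{k+K}\,a_{n-k+K}\le a_{k_0+K}\,a_{n-k_0+K}=O(n^{-k_0s/2}a_{n+K}).$$
Choosing $k_0\ge2(r+1)/s$ proves (3.5).

Suppose that $g$ solves an analytic equation. By (2.2), so does $\hat g$. By Lemma 3 we may assume that $\Psi(t,J\hat g)=0$ and that the series
$$\partial_{y_j}\Psi(t,J\hat g)=\sum_iS_{ji}t^i,\qquad 0\le j\le r,$$
are not all zero. Put $Q_i(u)=\sum_jS_{ji}u^j$. We claim that, for every fixed $K\ge1$,
$$\sum_{i<K}Q_i(n+1-i)\,m_{n-i}=O(n^ra_{n-K}).\tag{3.6}$$

Write $\theta^j\hat g=\theta^jP_K+t^{K+1}h_j$. The coefficients of $h_j$ are $O(b_n)$. Taylor's formula gives
$$0=\sum_\alpha\Psi_\alpha(t)\,t^{(K+1)|\alpha|}h^\alpha,\qquad\big|[t^i]\Psi_\alpha\big|\le R^{1+i+|\alpha|},$$
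for some $R$, because $\Psi(t,JP_K+y)$ is convergent. Extract the coefficient of $t^{n+1}$.

The term $\alpha=0$ contributes $O(R^n)$. For $|\alpha|=1$, the $\Psi_\alpha$ agree with the series $\sum_iS_{ji}t^i$ through order $K$. These terms give the left side of (3.6), with an error $O(n^ra_{n-K})$ by (3.4).

For $|\alpha|=l\ge2$, (3.5) bounds the $n$-th coefficient of $h^\alpha$ by $C^lb_n$. After enlarging $C$, the total contribution of these terms is at most
$$(n+1)^r\sum_{l\ge2,\ i\ge0}C^{\,l+i}\,a_{n-(l-1)(K+1)-i},$$
where negative indices are omitted. Group the terms by the value of $(l-2)(K+1)+i$ and apply (3.4). The result is $O(n^ra_{n-K-1})$, which proves (3.6).

We now show that one term of (3.6) dominates all the others. Let $\nu_i=\deg Q_i\le r$, with $\deg0=-\infty$. Let $I$ be the largest index maximizing $\nu_i-si$. Choose $K>I$ with $r-sK<\nu_I-sI$.

There is a sequence of $n$ along which $q_n=o(n^s)$. Otherwise $a_n\ge c^n\,n!^s$ for some $c>0$, contrary to (3.3). Since $q_n$ is monotone, we may lower each $n$ by one if necessary so that $n-I$ is even. Then $m_{n-I}=a_{n-I}$, and the $I$-th term of (3.6) has exact order $T=n^{\nu_I}a_{n-I}$.

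For $i<I$, the upper bound on $q_n$ gives
$$n^{\nu_i}a_{n-i}/T=o\big(n^{\nu_i-\nu_I+s(I-i)}\big)=o(1).$$
For $I<i<K$, the lower bound on the ratios gives
$$n^{\nu_i}a_{n-i}/T\le n^{\nu_i-\nu_I-s(i-I)+o(1)}=o(1),$$
since $I$ is the largest maximizer. The same estimate and the choice of $K$ give $n^ra_{n-K}=o(T)$. This contradicts (3.6). ∎

## 4 Large $N$

**The random graph.** We begin with the main result.

**Theorem 1.** *Consider a sparse ensemble with any $p>0$, whose weights take some non-zero value with positive probability.*

1. *If $w\ge0$ and $\langle e^{\delta w}\rangle<\infty$ for some $\delta>0$, the limiting resolvent of $L$ solves no non-trivial equation of Pastur type.*
2. *If $H$ has zero diagonal and $\langle e^{\delta w^2}\rangle<\infty$ for some $\delta>0$, the limiting resolvent of $H^2$ solves no non-trivial equation of Pastur type.*

*Proof.* In both cases the matrix is positive semidefinite. By Lemma 1 and (2.4), its limiting moments are at most $C^kk!$, so the limiting law has an exponential moment. Its atoms are asymptotically dense by Lemma 2. Apply Proposition 1. ∎

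Both parts apply to the random graph. The second also applies to the $\pm1$ ensemble of Rodgers and Bray [8].

**General cumulants.** The next theorem needs no atoms and no sign condition. It includes mixtures of a Wigner-rescaled part and a sparse part.

**Theorem 2.** *Assume (2.1). For $L$, assume $|c_j|^{1/j}=o(j)$. For $H$, with its independent bounded diagonal, assume $c_{2j}^{1/j}=o(j)$. In either case the limiting resolvent solves an analytic equation if and only if $c_4=0$. When $c_4=0$, all $c_j$ with $j\ge3$ vanish and (1.1) holds.*

The growth assumptions hold for all sparse ensembles with bounded weights. For $L$ they also hold for Gaussian weights.

*Proof.* Suppose that $c_4>0$. The Cauchy–Schwarz inequality gives $c_{2j}^2\le c_{2j-2}c_{2j+2}$ for $j\ge2$, so every $c_{2j}$ is positive. Apply Lemma 1, then (2.4) for the upper bound and (2.5) with arbitrarily large even $b$ for the lower bound. Since $a_n^{1/n}$ is non-decreasing, these bounds extend to all $n$. They give (3.3), with $s=1$ for $L$ and $s=1/2$ for $H$. Proposition 2 excludes every analytic equation.

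Suppose that $c_4=0$. Then $c_j^2\le c_4c_{2j-4}=0$ for $j\ge3$. By Lemma 1 we may take the entries to be Gaussian, with mean $c_1/N$ and variance $c_2/N$. The mean contributes a matrix of rank one, together with a shift by $-c_1/N$ for $H$ and by $-c_1$ for $L$.

For $H$, Pastur's theorem [2] gives (1.1), with $G_d$ the resolvent of the diagonal law. That law is bounded, so $G_d$ is analytic at infinity and (1.1) is an analytic equation.

For $L$, we use [4, Theorem 1.3]: with centered Wigner-rescaled entries, the limit is the free convolution of the semicircle and Gaussian laws, each of variance $c_2$. After the shift, this is (1.1) with $G_d$ the resolvent of a Gaussian of mean $-c_1$ and variance $c_2$. Integration by parts gives $c_2G_d'(\omega)=1-(\omega+c_1)G_d(\omega)$. Differentiating (1.1) then yields
$$c_2g'=(1-c_2g')\big[1-(z+c_1-c_2g)\,g\big],\tag{4.1}$$
a non-zero polynomial relation. ∎

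**A solvable sparse Laplacian.** To show that hypotheses on the weights are needed, we prescribe the spectrum and solve for their distribution. Let
$$f(x)=\frac{A\,e^{-x}}{(1+x)^2},\qquad x\geq0,$$
where $A$ makes $f$ a probability density.

**Theorem 3.** *For every sufficiently small $p>0$ there is a probability density $\varphi$, with $f/2\le\varphi\le2f$, that has the following property. The sparse Laplacian of mean degree $p$ and weights $w=\xi/2$, where $\xi$ has density $\varphi$, has the limiting law*
$$\mu=\Big(1-\frac p2\Big)\delta_0+\frac p2\,f(x)\,dx.\tag{4.2}$$
*Its resolvent solves a first-order linear differential equation with rational coefficients, although $c_4>0$ and $|c_j|^{1/j}=O(j)$.*

*Proof.*

*Step 1: expansion in trees.* A tree with $k$ edges of weights $\xi_e/2>0$ has one zero Laplacian eigenvalue and $k$ positive ones. Give its edge variables the product measure $\prod_eu_e(\xi_e)\,d\xi_e$. Push this measure forward by each of the $k$ ordered positive eigenvalues. Sum over these eigenvalues and over the $(k+1)^{k-1}$ labelled trees, and divide by $(k+1)!$. Call the result $R_k[u_1,\dots,u_k]$.

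This map is multilinear. We identify measures with their densities, and write $R_k[u]$ when all arguments equal $u$. In particular $R_1[u]=u/2$.

For $p<1$ we have the classical identities
$$\sum_{n\ge1}\frac{n^{n-1}}{n!}(pe^{-p})^n=p,\qquad\sum_{n\ge1}\frac{n^{n-2}}{n!}(pe^{-p})^n=p-\frac{p^2}2.\tag{4.3}$$
Each labelled tree with $k$ edges contributes asymptotically $Np^ke^{-(k+1)p}/(k+1)!$ to the mean number of components. By (4.3), finite trees account for a fraction $1$ of the vertices, and their zero eigenvalues have total mass $1-p/2$. Hence, for any probability density $\varphi$ on $(0,\infty)$,
$$\mu=\Big(1-\frac p2\Big)\delta_0+\sum_{k\ge1}p^ke^{-(k+1)p}R_k[\varphi].\tag{4.4}$$

*Step 2: a bound on $R_k$.* Let the $\xi_e$ be independent with density $f$, and let $\lambda$ be one of the ordered positive eigenvalues of a fixed tree. It is homogeneous of degree one in $\xi$, and
$$\frac{\min_e\xi_e}{2k(k+1)}\le\lambda\le\sum_e\xi_e.\tag{4.5}$$
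The upper bound is the trace. For the lower bound, a unit vector orthogonal to the constants has two coordinates differing by at least $(k+1)^{-1/2}$. Apply Cauchy–Schwarz along the path joining them.

We bound the density $\sigma$ of $\lambda$ by a dilation argument, of the kind used for Wegner estimates in [22]. Homogeneity gives
$$\mathbb P(\lambda\le x)=\int\mathbf 1_{\{\lambda(\eta)\le1\}}\prod_exf(x\eta_e)\,d\eta.$$
Differentiating under the integral, we obtain
$$x\sigma(x)=\Big\langle\mathbf 1_{\{\lambda\le x\}}\sum_e\psi(\xi_e)\Big\rangle=-\Big\langle\mathbf 1_{\{\lambda>x\}}\sum_e\psi(\xi_e)\Big\rangle.\tag{4.6}$$
Here $\psi(\xi)=1+\xi f'(\xi)/f(\xi)$ has mean zero and satisfies $-(1+\xi)\le\psi(\xi)\le1$.

For $x\le1$, the first form of (4.6) and the lower bound in (4.5) give
$$\sigma(x)\le2k^3(k+1)f(0)\le8e\,k^3(k+1)f(x).$$
For $x\ge1$, use the second form and the upper bound in (4.5). Splitting a convolution at its midpoint shows that $f*f\le8Af$. Also $f(x+y)\le e^{-y}f(x)$ for $y\ge0$. Therefore
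$$x\sigma(x)\le\int_x^\infty(k+y)f^{*k}(y)\,dy\le(8A)^{k-1}(k+x+1)f(x).$$
In both ranges, $\sigma\le C^kf$ for an absolute constant $C$.

Set $\|u\|=\operatorname{ess\,sup}|u|/f$. The factor $k(k+1)^{k-1}/(k+1)!$ grows at most exponentially, and pushing forward preserves domination of measures. After enlarging $C$,
$$\|R_k[u_1,\dots,u_k]\|\le C^k\prod_e\|u_e\|.\tag{4.7}$$

*Step 3: inversion.* Put $\varepsilon=pe^p$ and consider
$$u=f-2\sum_{k\ge2}\varepsilon^{k-1}R_k[u].\tag{4.8}$$
On the ball $\|u-f\|\le1/2$, (4.7) shows that the sum has norm $O(\varepsilon)$ and Lipschitz constant $O(\varepsilon)$. For small $p$, the contraction principle gives a solution in this ball.

Let $\varphi=e^{2p}u$. Then $f/2\le\varphi\le2f$ for small $p$, and (4.8) says that the sum in (4.4) equals $pf/2$.

It remains to check that $q=\int\varphi$ equals $1$. Integrating the last equality gives
$$\sum_{k\ge1}p^ke^{-(k+1)p}\,\frac{k(k+1)^{k-1}}{(k+1)!}\,q^k=\frac p2.$$
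The left side is strictly increasing in $q$, and it equals $p/2$ at $q=1$ by (4.3). So $q=1$, and (4.2) follows.

*Step 4: the resolvent.* Let $E(z)=\int_0^\infty e^{-x}(z-x)^{-1}dx$, which satisfies $E'+E=1/z$. Partial fractions give
$$g(z)=\frac{1-p/2}{z}+\frac p2\left[\frac1{1+z}+A\,\frac{E(z)-E(-1)}{(1+z)^2}\right].\tag{4.9}$$
Solving (4.9) for $E$ and substituting in $E'+E=1/z$ gives the differential equation. Finally, $c_4>0$, and $\varphi\le2f$ gives $|c_j|\le2pA\,2^{-j}j!$. ∎

Rescaling the weights makes $\limsup_j|c_j|^{1/j}/j$ as small as we wish. The condition $o(j)$ for $L$ in Theorem 2 therefore cannot be replaced by a bound $\varepsilon j$, for any $\varepsilon>0$. The same example shows that the atom hypothesis cannot be dropped from the first part of Theorem 1.

## 5 Conclusion

The closed equation obtained in [1] for Wigner-rescaled Laplacians has no extension to the random graph within the class of equations of Pastur type, at any positive mean degree. For Laplacians with $|c_j|^{1/j}=o(j)$, any non-zero limiting fourth cumulant rules out every analytic differential equation. Solvable sparse Laplacians do exist once exponential tails are allowed.

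Some questions remain. Theorem 1 does not treat Laplacians with weights of both signs, or formulas containing non-analytic ingredients other than lattice resolvents. We have not shown that the growth condition for $H$ is sharp, and sparse $H$ with Gaussian weights lies just outside it. Theorem 3 is proved only for small $p$, and its weight density is given by a convergent iteration rather than a closed formula.
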